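# Equilibrium Sets of Nash Games with Piecewise Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A price cap can destroy the uniqueness of a Nash-Cournot equilibrium. This paper determines what can take its place. We show that every nonempty finite union of polytopes is homeomorphic to the equilibrium set of all games in some nonempty open set of Nash-Cournot games with joint products and capped linear prices. The same holds for the equilibrium outputs of a DC power market with one load bus and a single price cap. If that market has $r\ge1$ lines with finite limits, the possible homotopy types of its equilibrium set are exactly those of the nonempty finite unions of polytopes in $\Re^r$. Its equilibrium set is contractible if the grid is a tree. Contractibility also holds for single-product multi-market oligopolies with convex piecewise quadratic costs, concave nonincreasing piecewise linear prices, and no shared transmission limits.

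**Key words:** Piecewise quadratic game, Nash-Cournot equilibrium, price cap, structural stability, universality

**Mathematics Subject Classification:** 90C33, 91A10, 91B54

## 1 Introduction

Hobbs and Pang [11] introduced price caps into a Nash-Cournot model of an electric power market [10] and observed that the equilibrium then ceases to be unique. Their method computes one equilibrium with a restricted multiplier property. Pang and Sun [16] placed the model in a general class of games with convex piecewise quadratic costs, and gave a formulation that is free of this restriction. Both papers leave open what the full set of equilibria looks like. Yet it is this set that decides how much a computed equilibrium says about the market, and whether the other equilibria can be reached from it by continuation.

This paper answers the question in three steps. First, the set can be any nonempty finite union of polytopes, up to homeomorphism, and can keep that form under every small perturbation of the data. We prove this for Nash-Cournot games with joint products (Theorem 1) and for the outputs of a power market with one load bus and one price cap (Theorem 2). Thus there are open sets of markets with exactly two equilibria, or whose equilibria form a circle or a projective plane. Second, for the same power market we identify the homotopy types that occur when only $r$ lines have finite limits (Theorem 3). Third, we prove contractibility for a class of markets without loop flows (Theorem 4). It follows that, with one load bus, trees are exactly the grids on which the equilibria always form a connected set.

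To place these results, we recall what is known for finite games. Datta [2], Balkenborg and Vermeulen [1], Levy [14], and Vigeral and Viossat [18] showed that their equilibrium sets are universal for algebraic or semialgebraic sets in several senses. Such examples are degenerate by necessity, since almost every finite game has a finite and odd number of equilibria [9, 19]. On open sets of finite games one can therefore prescribe only finite sets of Nash equilibrium payoffs [13]. Universality has accordingly been a feature of exceptional data, which a modeler may disregard.

For nonsmooth games, it is classical that a kink in demand can produce a stable interval of equilibria. For games with shared constraints, Dorsch, Jongen and Shikhman [3] proved that the Fritz John points, taken with their multipliers, generically have the structure of a Lipschitz manifold. Recent work on network Cournot games concerns the complexity of finding one equilibrium [7]. To our knowledge, no earlier result realizes arbitrary homeomorphism types of equilibrium sets on open sets of games.

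The examples below are built for the purpose, and the size of the open set depends on the example. We do not treat congested grids with several load buses.

## 2 Nash-Cournot Games with Price Caps

We call a finite union of polytopes a *polyhedral set*. All equilibrium sets in this paper are polyhedral. Indeed, they are compact, and at a kink of the price a firm's marginal revenue ranges between two affine functions of the strategies. Hence the first-order conditions form a finite union of linear systems.

A simplicial complex $K$ on $\{1,\dots,k\}$ is *flag* if a set of vertices is a face whenever all its pairs are edges. Barycentric subdivisions are flag, so every nonempty polyhedral set has a flag triangulation $K$. It is then piecewise linearly homeomorphic to

$$\Big\{\,t\in\Re^k_+ : \sum_{a=1}^k w_at_a=\delta,\ \ \operatorname{supp}t\in K\Big\}\tag{1}$$

for any positive $w_1,\dots,w_k$ and $\delta$. We write

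$$B(a)\equiv\{\,b<a : \{a,b\}\notin K\,\}.$$

Thus $B(1)$ is empty, and $F$ is a face if and only if $B(a)\cap F=\emptyset$ for all $a\in F$.

Consider a game in which firm $a$ chooses an activity level $x_a\in[0,u_a]$ at the cost $C_a(x_a)=c_ax_a+\frac12q_ax_a^2$, where $q_a\ge0$. It delivers $A_{ia}x_a$ to market $i$, where $A_{ia}\ge0$. With $S_i\equiv\sum_aA_{ia}x_a$, the price in market $i$ is the capped linear function

$$\pi_i(S_i)\equiv p_i-\beta_i\,(S_i-\bar S_i)_+,\qquad \beta_i>0 .$$

Firm $a$ minimizes

$$\theta_a(x)\equiv C_a(x_a)-\sum_iA_{ia}x_a\,\pi_i(S_i),\tag{2}$$

which is convex and piecewise quadratic in $x_a$. This is the Nash-Cournot example of [16] with products made in fixed proportions. A property holds *stably* if it holds for all admissible data $(A,u,c,q,p,\beta,\bar S)$ near the given ones. Zero entries may be perturbed too.

**Theorem 1** For every nonempty polyhedral set $Z$ there is a game (2) whose equilibrium set is stably piecewise linearly homeomorphic to $Z$. If $Z$ has a flag triangulation with $k$ vertices, then $k$ firms and $k+1$ markets suffice.

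**Proof.** Let $K$ be the triangulation and let $\varepsilon\equiv1/(10k)$. The markets are $0,1,\dots,k$. Put

$$A_{aa}=1,\qquad A_{ba}=\varepsilon\ \text{ for } b\in B(a),\qquad A_{0a}=\varepsilon\sum_{b=1}^kA_{ba},$$

and let the other entries be zero. Writing $O(a)\equiv\{0\}\cup B(a)$, we have $|O(a)|\le k$ and $\varepsilon\le A_{ia}\le1.1\varepsilon$ for $i\in O(a)$. Take $u_a=p_i=2$, $\beta_i=1$, $q_a=0$, and $c_a=2\sum_iA_{ia}-1-\varepsilon^2/2$.

Let $z\equiv x-\mathbf 1$, $\rho\equiv\|z\|_\infty$, and $t_i\equiv S_i-\bar S_i$. For a number $\delta>0$ to be fixed below, choose $\bar S$ so that

$$t_b=\sum_aA_{ba}z_a\quad(b\ge1),\qquad t_0=\varepsilon\Big(\sum_{b=1}^kt_b-\delta\Big).$$

Then $|t_b-z_b|\le\rho/10$ for $b\ge1$, and $t_i\le1.1\rho$ for all $i$. The one-sided derivatives of $\theta_a$ with respect to $x_a$ are

$$-1-\frac{\varepsilon^2}{2}+\sum_iA_{ia}(t_i)_++x_a\sum_{i\in I}A_{ia}^2,\tag{3}$$

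where $I=\{i:t_i\ge0\}$ for the right derivative and $I=\{i:t_i>0\}$ for the left derivative.

Regard $I$ for the moment as arbitrary. At $x=\mathbf1$, expression (3) is at least $\varepsilon^2/2$ if $I$ contains $a$ and meets $O(a)$. Otherwise it is at most $-\varepsilon^2/2$. Hence there is $\eta\in(0,1)$, independent of $\delta$, such that the same strict signs hold whenever $\rho\le\eta$. Fix $\delta\equiv\eta/2$.

We claim that every equilibrium has $\rho<\eta$. If $t_b<0$ for some $b\ge1$, then $x_b<2$, while the right derivative of $\theta_b$ is at most $-1+0.11\cdot1.1+2\cdot0.11^2<0$. This is impossible, so $t_1,\dots,t_k\ge0$. Suppose $\rho>0$ and choose $a$ with $|z_a|=\rho$. Since $t_a\ge0$, we get $z_a=\rho$ and $t_a\ge0.9\rho$. If $t_0>0$, the left derivative of $\theta_a$ is at least $\varepsilon^2/2$, which is again impossible. Therefore $0.9\rho\le\sum_{b\ge1}t_b\le\delta$, and the claim follows.

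Now perturb the data slightly. The equilibrium correspondence is upper semicontinuous, so all equilibria still satisfy $\rho<\eta$. The strict signs persist on this cube. Consequently, a point of the cube is an equilibrium if and only if

$$\min\Big(t_a,\ \max_{i\in O(a)}t_i\Big)=0,\qquad a=1,\dots,k.\tag{4}$$

The map $x\mapsto(t_1,\dots,t_k)$ remains an affine bijection. Moreover, $t_0=\sum_bw_bt_b-\delta'$, with $w_b$ close to $\varepsilon$ and $\delta'$ close to $\varepsilon\delta$.

Condition (4) gives $t_a\ge0$ for all $a\ge1$, and for $a=1$ it gives $t_0\ge0$. Thus some $t_a$ with $a\ge1$ is positive, and (4) for that firm gives $t_0=0$. What remains of (4) says that $t_b=0$ whenever $t_a>0$ and $b\in B(a)$. The solutions therefore form a set of the form (1). That set lies in the cube, because for the unperturbed data it satisfies $\rho\le\delta/0.9<\eta$. □

Taking $Z$ to be two points gives an open set of duopolies with exactly two equilibria. Thus even the parity conclusion of [9, 19] fails for piecewise quadratic costs.

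## 3 A Power Market with One Price Cap

The preceding construction uses joint products and many caps. We now show that a single product and a single cap suffice in the model that motivated [16].

A *grid* is a connected simple graph whose nodes are buses and whose lines have positive susceptances. In the DC load flow, every bus has a phase angle, the flow on a line is its susceptance times the angle difference, and flow is conserved. Firm $f$ injects $s_f\in[0,u_f]$ at its bus, at a cost $C_f$ of the same form as before. The total $S\equiv\sum_fs_f$ is withdrawn at one load bus and sold at the price $\pi(S)=p-\beta(S-\bar S)_+$. The line flows are a linear function $Hs$ of the outputs, and line $j$ has a limit $0<T_j\le\infty$.

We call $s$ an *equilibrium* if $|Hs|\le T$ and there are line prices $\mu$ with two properties:

- $\mu_j>0$ only if $(Hs)_j=T_j$, and $\mu_j<0$ only if $(Hs)_j=-T_j$;
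- each $s_f$ minimizes $C_f(s_f)+(H^T\mu)_fs_f-s_f\pi(S)$ on $[0,u_f]$, given $\mu$ and the rivals' outputs.

This is the model of [10] with one load bus, with demand capped as in [11], and without the joint constraints considered there. We denote the set of equilibria by $E$. Stability now refers to perturbations of all susceptances, finite limits, capacities, costs and demand parameters.

Let $P\equiv\{s:0\le s\le u,\ |Hs|\le T\}$ and $m_f(s)\equiv p-C_f'(s_f)$. By the first-order conditions, $s\in E$ if and only if $s\in P$ and $m(s)-\gamma$ lies in the normal cone of $P$ at $s$ for some $\gamma$ in

$$\Gamma(s)\equiv\begin{cases}\{0\}&\text{if }S<\bar S,\\ \prod_f[\,0,\beta s_f\,]&\text{if }S=\bar S,\\ \{\beta s+\beta(S-\bar S)\mathbf 1\}&\text{if }S>\bar S.\end{cases}$$

Without the cap, the last case applies everywhere. The problem is then strongly monotone and $E$ is a single point.

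We first show that Kirchhoff's laws do not restrict the directions of the rows of $H$. The elimination of buses in the proof is the classical Kron reduction.

**Proposition 1** Given finitely many nonzero linear forms in $s$, there is a grid in which each form is a positive multiple of the flow on its own line. For rational forms, such a grid can be constructed in polynomial time.

**Proof.** Give each firm a separate bus, and call these buses and the load bus terminals. Let $L$ be the Laplacian of the complete graph on the terminals. If the terminal angles $\vartheta$ satisfy $L\vartheta=(s,-S)$, a given form $h^Ts$ equals $g^T\vartheta$, where $g\equiv L(h,0)$. The vector $g$ is nonzero and its entries sum to zero. Let $G$ be the sum of its positive entries.

For this form, add two buses joined by a line of susceptance $\varepsilon$. Join the first to each terminal $i$ with $g_i>0$, and the second to each terminal $i$ with $g_i<0$, by a line of susceptance $\varepsilon|g_i|$. Let $\omega$ be the flow from the first new bus to the second. Adding their conservation equations gives $2\omega=\varepsilon g^T\vartheta-G\omega$, so that $\omega=\varepsilon g^T\vartheta/(G+2)$.

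Together, the new buses draw from the terminals a vector $\varepsilon M\vartheta$, where $M$ is symmetric, has zero row sums, and does not depend on $\varepsilon$. If $\varepsilon\max_{i,j}|M_{ij}|<1$, then $L-\varepsilon M$ is the Laplacian of a complete graph with positive susceptances. Use that graph between the terminals. The terminal equations of the whole grid are then exactly $L\vartheta=(s,-S)$. □

We may therefore impose any constraints $|h^Ts|\le T$ with $T>0$, leaving the remaining lines unlimited. The next result describes $E$ when the kink of the price cuts off one vertex of $P$.

**Proposition 2** Let $s^*$ be a vertex of $P$ at which the active inequalities are linearly independent, and let the columns $d^j$ of $D$ be its edge directions. Suppose that

(a) $\mathbf1^Td^j<0$ and $m(s)^Td^j<0$ for all $j$ and all $0\le s\le u$;

(b) $\bar S<\mathbf 1^Ts^*$, and the other inequalities defining $P$ are strict on the simplex $\Delta\equiv\{s=s^*+D\xi:\xi\ge0,\ S\ge\bar S\}$.

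Then $s\in E$ if and only if $s=s^*+D\xi\in\Delta$ and, for some $\gamma\in\Gamma(s)$,

$$0\le\xi\ \perp\ t\equiv D^T(\gamma-m(s))\ge0.\tag{5}$$

The hypotheses persist under small changes of $H$ and the other data, with $s^*$ and $D$ varying continuously.

**Proof.** Every $s\in P$ equals $s^*+D\xi$ with $\xi\ge0$. If $S<\bar S$, then $\gamma=0$ and $m(s)^T(s^*-s)>0$, so $s\notin E$. Otherwise $s\in\Delta$. There the normal cone of $P$ is that of $\{s^*+D\xi:\xi\ge0\}$, which gives (5). The last assertion holds because the hypotheses consist of a nonsingularity condition and strict inequalities on compact sets. □

As an illustration, take a triangle with unit susceptances, with the load at one bus and a firm at each of the others. Unit limits on the two lines into the load bus give $2s_1+s_2\le3$ and $s_1+2s_2\le3$. Let $u_f=2$, $m_f=3/2$, $\beta=1$ and $\bar S=1.99$. Then $s^*=(1,1)$, $d^1=(-2,1)$, $d^2=(1,-2)$, and

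$$t_1=\tfrac32-2\gamma_1+\gamma_2,\qquad t_2=\tfrac32+\gamma_1-2\gamma_2 .$$

If $S>\bar S$, then $t>0$, which yields the equilibrium $s^*$. If $S=\bar S$, then $t_1+t_2\ge1$, so only the two ends of this segment qualify. They are equilibria, with $\gamma=(\frac34,0)$ and $\gamma=(0,\frac34)$. Hence $E$ consists of three points. All these conclusions survive small changes of $H$.

In the main theorem, we say that an equilibrium with $S=\bar S$ has a *common slope* if one can take $\gamma=\lambda\beta s$ with a scalar $\lambda\in[0,1]$. This means that all firms perceive the same slope at the kink, a restriction in the spirit of the common multipliers discussed in [16].

**Theorem 2** For every nonempty polyhedral set $Z$ there is a power market with one load bus, one price cap and linear costs whose equilibrium set $E$ is stably piecewise linearly homeomorphic to $Z$. Stably, exactly one point of $E$ has a common slope. If $Z$ has a flag triangulation with $k$ vertices, then $k+1$ firms and $k+1$ limited lines suffice.

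**Proof.** The firms are $0,1,\dots,k$, with unit vectors $e_0,\dots,e_k$. Define

$$s^*\equiv\Big(\frac1{32k},\,3,\,2,\dots,2\Big),\qquad d^a\equiv-e_a+4\sum_{b\in B(a)}(e_b-e_0)\quad(a\ge1),\qquad d^0\equiv-s^*-\sum_{a=1}^kd^a .$$

On the coordinates $1,\dots,k$, the vectors $d^1,\dots,d^k$ form a triangular integer matrix with diagonal $-1$. If $s^*$ were a combination of them, the coefficients would be integers, and so would $s_0^*$. Hence $D$ is nonsingular. Also $\mathbf1^Td^a=-1$ for $a\ge1$, and $\mathbf1^Td^0<-1$.

By Proposition 1, choose a grid whose limits read $|D^{-1}s|\le\mathbf1$. Since $D\mathbf1=-s^*$, they say that $s=s^*+D\xi$ with $0\le\xi_j\le2$. Take $u_f=4$ and $\beta=1$. Define the constant vector $m$ by

$$m^Td^a=-1\quad(a\ge1),\qquad m^Td^0=-5\|d^0\|_1-10k,$$

and take $p$ large enough that the unit costs $p-m_f$ are positive. Finally, put

$$\bar S\equiv\mathbf1^Ts^*-\delta,\qquad \delta\equiv\big(64k\max_j\|d^j\|_\infty\big)^{-1}.$$

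On $\Delta$ we have $\|s-s^*\|_\infty\le1/(64k)$, so Proposition 2 applies. For $s\in\Delta$ and $\gamma\in\Gamma(s)$ we have $0\le\gamma_f\le5$, and therefore

$$t_0\ge10k,\qquad t_a=1-\gamma_a+4\sum_{b\in B(a)}(\gamma_b-\gamma_0)\quad(a\ge1).\tag{6}$$

If $S>\bar S$, then $\gamma_1>2$ and $t_1<-1$, so (5) fails.

Let $S=\bar S$. By (6), every equilibrium has $\xi_0=0$. Since $\gamma_0\le1/(16k)$, the terms in $\gamma_0$ lower each $t_a$ by at most $1/4$. If $b\in B(a)$, then $a\ge2$ and $\gamma_a<3$, whence

$$t_a+4t_b\ \ge\ \big(\tfrac34-\gamma_a+4\gamma_b\big)+4\big(\tfrac34-\gamma_b\big)\ >\ \tfrac34 .\tag{7}$$

Thus $t_a$ and $t_b$ cannot both vanish, and the support of $\xi$ is a face of $K$.

Conversely, let $s\in\Delta$ have $S=\bar S$, and let $\xi$ be supported on a face $F$. Put $\gamma_f=0$ for $f\notin F$, and consider the equations $t_a=0$, $a\in F$, in the remaining entries of $\gamma$. Their matrix is $-I$ and their solution is $\gamma_a=1$, which is interior to $[0,s_a]$. All other entries of $t$ are at least 1. Hence (5) holds.

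The exclusions above rest on inequalities with uniform margins. The converse rests on finitely many nonsingular systems whose solutions satisfy the required inequalities strictly. Both therefore persist under small perturbations. For all nearby data, $E$ is given in the coordinates $\xi$ by $\xi_0=0$ and (1), with $w_a=-\mathbf1^Td^a$ and $\delta=\mathbf 1^Ts^*-\bar S$.

Finally, let $\gamma=\lambda s$. For $a\ge2$, formula (6) gives

$$t_a-\tfrac34t_1\ \ge\ \tfrac14+\lambda\big(\tfrac34s_1-s_a\big)\ \ge\ \tfrac14 .$$

So $t_1\ge0$ forces $t_a>0$, and only the vertex with support $\{1\}$ can have a common slope. It does have one, because $t_1$ changes sign as $\lambda$ runs from 0 to 1. These conclusions also persist. □

The same construction shows that basic questions about $E$ are hard. The use of cliques to show hardness of uniqueness goes back to Gilboa and Zemel [5], who treated bimatrix games.

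**Corollary 1** For power markets with rational data, one load bus, one price cap and linear costs, it is NP-hard to decide whether there is an equilibrium other than a given one. It is PSPACE-hard to decide whether two given equilibria lie in the same connected component of $E$.

**Proof.** Given a graph on $\{2,\dots,k\}$ and a positive integer $\kappa$, let $K$ consist of its cliques and the isolated vertex 1. To the market of Theorem 2, add the limits

$$|\,2(\xi_0-1)-(\xi_a-1)\,|\le1+\delta/\kappa,\qquad a\ge2 .$$

This is possible by Proposition 1, since $\xi-\mathbf1=D^{-1}s$. The construction takes polynomial time. As $s^*$ remains feasible, all equilibria still lie in $\Delta$. There the new limits reduce to $\xi_a\le\delta/\kappa+2\xi_0$.

Let $y_a\ge0$ be their multipliers. In (5), $t_a$ becomes $t_a+y_a$ for $a\ge2$, and $t_0$ becomes $t_0-2\sum_ay_a$. The entry $t_1$ is unchanged, so $S=\bar S$. If $y_a>0$, then $\xi_a>0$ and $y_a=-t_a<3$. Hence (6) still forces $\xi_0=0$. Since $\xi_a>0$ implies $t_a\le0$, inequality (7) still forces the support to be a face. The converse holds as before, with $y=0$.

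Thus $E$ consists of the isolated vertex 1 and, for each clique $F$, the polytope

$$E_F\equiv\Big\{\xi:\ \operatorname{supp}\xi\subseteq F,\ \ 0\le\xi_a\le\delta/\kappa,\ \ \sum_a\xi_a=\delta\Big\}.$$

This polytope is nonempty exactly when $|F|\ge\kappa$, which proves the first assertion. Since $E_F\cap E_{F'}=E_{F\cap F'}$, two such polytopes lie in one component exactly when their cliques are linked by single additions and deletions through cliques of size at least $\kappa$. Deciding this is PSPACE-complete [12]. □

## 4 The Number of Limited Lines

In applications, only a few lines may be liable to congestion. Their number turns out to govern the topology of $E$ exactly. We use the following consequence of Smale's Vietoris theorem [17] and Whitehead's theorem.

(V) A linear map with convex fibers on a compact semialgebraic set is a homotopy equivalence of that set onto its image.

**Proposition 3** The set $E_1\equiv\{s\in E:S\ge\bar S\}$ is homotopy equivalent to the set of line prices that support its points. The latter set is polyhedral.

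**Proof.** Let $W$ be the set of equilibrium pairs $(s,\mu)$ with $S\ge\bar S$. Comparing each firm's output with zero gives

$$\sum_{j:\,T_j<\infty}T_j|\mu_j|=\mu^THs\le S\pi(S)-\sum_fC_f(s_f).$$

Hence $W$ is bounded, and so it is a polyhedral set. For fixed $s$, the admissible $\mu$ form a convex set.

Now fix $\mu$, and suppose that $(s,\mu)$ and $(s',\mu)$ lie in $W$ with $S>S'$. Some firm has $s_f>s'_f$, and its first-order conditions give

$$m_f(s)-\gamma_f\ \ge\ (H^T\mu)_f\ \ge\ m_f(s')-\gamma_f'.$$

This is impossible, because $m_f(s)\le m_f(s')$ and $\gamma_f>\gamma'_f$. Thus $\mu$ determines $S$. Given both, each firm's condition confines $s_f$ to an interval, and the conditions on $Hs$ are linear. The fiber over $\mu$ is therefore convex. Apply (V) to the two projections of $W$. □

**Theorem 3** Let $r\ge1$. Consider power markets with one load bus, one price cap, convex quadratic costs, and $r$ lines with finite limits. The homotopy types of their equilibrium sets are exactly those of the nonempty polyhedral sets in $\Re^r$.

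**Proof.** The set $E$ is nonempty by Kakutani's theorem. Write $E=E_0\cup E_1$, where $E_0$ consists of the maximizers of $pS-\sum_fC_f(s_f)$ over $P$ that satisfy $S\le\bar S$. Both $E_0$ and $E_0\cap E_1$ are convex. Hence $E$ is homotopy equivalent either to $E_1$ or to $E_1$ with an isolated point added. Proposition 3 now gives one direction.

For the converse, place the given set $Z$ in $(0,\frac12)^r$ by a similarity. Attach the segment from the origin to a nearest point of $Z$, which does not change the homotopy type. Write the resulting set as a union of polytopes. Let $\varphi(y)$ be the product of the squared distances from $y$ to these polytopes and to all their images under sign changes of the coordinates.

The function $\varphi$ is semialgebraic, proper and even in each coordinate, and its gradient is locally Lipschitz. It has finitely many critical values. Moreover, a sufficiently low sublevel set of a nonnegative continuous semialgebraic function on a compact semialgebraic set is homotopy equivalent to its zero set [4]. Put $Y\equiv[0,2]^r$. We can thus fix $\tau>0$ such that

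- $\{\varphi\le3\tau\}\subset(-\frac12,\frac12)^r$;
- $\nabla\varphi\ne0$ wherever $\tau\le\varphi\le3\tau$;
- $\{y\in Y:\varphi(y)\le\tau\}$ is homotopy equivalent to $Z$.

Approximate $\varphi$ and its gradient on $Y$ by a polynomial. Write the polynomial as a sum of univariate polynomials of linear forms, and replace these by fine piecewise linear interpolants. Let $[\,\cdot\,]_f$ denote projection onto an interval $[0,u_f]$, and note that $-[\ell]_f=[u_f-\ell]_f-u_f$. We obtain affine functions $\ell_f$ and a constant $\Lambda$ such that

$$\psi(y)\equiv2\tau+\Lambda-\sum_fw_f\,[\ell_f(y)]_f,\qquad\text{with all }w_f=1,$$

has two properties. First, $|\psi-\varphi|<\tau$ on $Y$. Second, wherever $\tau\le\varphi\le3\tau$ on $Y$, the gradient of every adjacent affine piece of $\psi$ has a positive inner product with $\nabla\varphi$. Evaluating at $y=\mathbf1$ shows that $\Lambda>0$.

Both properties persist for weights $w_f$ near 1. For such weights, the set $M\equiv\{y\in Y:\psi(y)\le2\tau\}$ lies between the sublevel sets of $\varphi$ in $Y$ at $\tau$ and $3\tau$. The flow of $-\nabla\varphi$ preserves the nonnegative orthant, by evenness, and it decreases $\psi$ between those levels. Stopped at level $\tau$, it is a deformation retraction of $M$ onto the smaller sublevel set. Hence $M$ is homotopy equivalent to $Z$.

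We now realize $M$ by line prices. Let $\eta>0$ be small, $\beta=1$ and $\bar S=r+\Lambda$. There are $r$ remote firms, indexed by $j$, with capacity 2 and $m_j=3$. For each $f$ there is a local firm with capacity $u_f$ and $m_f(s)=\eta(\ell_f(3\cdot\mathbf1)-s_f)$. By Proposition 1, impose the limits

$$\Big|\,s_j+\eta\sum_f(\partial_j\ell_f)\,s_f\Big|\le1,\qquad j=1,\dots,r .$$

Let $\mu$ be their prices and put $y\equiv3\cdot\mathbf1-\mu$. The entries of $m(s)-H^T\mu$ are $y_j$ for remote firms and $\eta(\ell_f(y)-s_f)$ for local firms.

Consider an equilibrium. No line reaches its negative limit, so $\mu\ge0$. Also $\mu_j\le3$, since otherwise $s_j=0$ and line $j$ is uncongested. If $S>\bar S$, every local output is $O(\eta)$, so $S\le r+O(\eta)<\bar S$, a contradiction. Hence $S\le\bar S$.

Since $s_j\le1+O(\eta)<2$, we have $y_j\le\gamma_j\le s_j$. Thus $\mu_j>0$ and every line is congested. It follows that $s_j=1+O(\eta)$, $y_j=\gamma_j$, and

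$$S=r+\sum_fw_fs_f,\qquad w_f\equiv1-\eta\sum_j\partial_j\ell_f .$$

If $S<\bar S$, then $y=0$ and $s_f=[\ell_f(0)]_f$. As $\psi(0)<\tau$, this gives $S>\bar S$, a contradiction. Therefore $S=\bar S$.

At the kink, the condition of local firm $f$ reads

$$\Big[\frac{\eta\,\ell_f(y)}{1+\eta}\Big]_f\ \le\ s_f\ \le\ [\ell_f(y)]_f .$$

The lower bounds are $O(\eta)$. So, for $y\in Y$, outputs with $\sum_fw_fs_f=\Lambda$ exist if and only if $y\in M$. For such $y$, the remote firms' conditions $0\le y_j\le s_j$ hold because $y_j<\frac12$. The equilibrium line prices are thus an affine copy of $M$, and Proposition 3 completes the proof. □

In particular, one limited line allows any finite number of components, but each is contractible. In general, the homology of $E$ vanishes in degrees $r$ and higher, and it can be nonzero in degree $r-1$. Theorem 3 makes no claim of stability.

## 5 Markets without Loop Flows

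We now consider markets governed by flow conservation alone. Let $X$ be a nonempty polytope of circulations in a directed graph, defined by finite bounds on the arcs. Let $C(x)\equiv\sum_aC_a(x_a)$, with each $C_a$ convex and piecewise quadratic.

The graph has a root $o$ and some other nodes called markets. Market $i$ has exactly one outgoing arc, which leads to $o$ and carries the total $S_i$. Its incoming arcs are *sales arcs* and have nonnegative lower bounds. Its price $\pi_i$ is concave, nonincreasing and piecewise linear on $\Re$. We call $x$ an *equilibrium* if

$$x\in\operatorname*{argmin}_{y\in X}\ \big\{C(y)+\phi^Ty\big\}\tag{8}$$

for a vector $\phi$ such that $\phi_a\in-\pi_i(S_i)-x_a\,\partial\pi_i(S_i)$ on the sales arcs of each market $i$, and $\phi_a=0$ on all other arcs.

Two cases are of interest.

(i) *The single-product multi-market oligopoly.* An arc from $o$ to each firm carries its production, and an arc from the firm to a market carries its sales there. The arcs into $o$ have no cost and no binding bounds. Then (8) collects the firms' optimality conditions.

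(ii) *The power market of Section 3 on a tree.* Take the load bus as $o$, direct the lines away from it, and add a sales arc from each firm's bus to one market node. The circulations are the power flows with their direction reversed, so (8) describes $E$.

To study (8), we approximate it by single-valued problems. Fix $\varepsilon>0$, a point $z\in X$, and a number $\lambda_a\in[0,1]$ for each sales arc. For a sales arc of market $i$, define

$$\sigma_a(S)\equiv(1-\lambda_a)\,\frac{\pi_i(S-\varepsilon)-\pi_i(S)}{\varepsilon}+\lambda_a\,\frac{\pi_i(S)-\pi_i(S+\varepsilon)}{\varepsilon}.$$

This function is continuous, nonnegative and nondecreasing. As $\lambda_a$ varies, $\sigma_a(S)$ covers the interval $-\partial\pi_i(S)$. Put

$$\phi_a(x)\equiv\varepsilon(x_a-z_a)+\begin{cases}\sigma_a(S_i)\,x_a-\pi_i(S_i)&\text{on the sales arcs of market }i,\\ 0&\text{on all other arcs.}\end{cases}\tag{9}$$

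The next proof adapts the uniqueness argument of Orda, Rom and Shimkin [15] for parallel links; see [8] for smooth polymatroid games.

**Proposition 4** Exactly one $x\in X$ satisfies (8) with $\phi=\phi(x)$ given by (9). This point, denoted by $\Psi_\varepsilon(\lambda,z)$, depends continuously on $(\lambda,z)$.

**Proof.** Existence follows from Kakutani's theorem, and continuity follows from uniqueness and compactness.

Suppose that $x\ne x'$ are solutions. Form an auxiliary graph by keeping the arcs with $x_a>x'_a$, reversing those with $x_a<x'_a$, and deleting the rest. Every arc of this graph lies on a directed cycle. Let $v$ be the signed incidence vector of any such cycle. For small $\tau>0$, both $x-\tau v$ and $x'+\tau v$ belong to $X$, and separable convexity gives

$$C(x-\tau v)+C(x'+\tau v)\le C(x)+C(x').$$

Adding the two optimality inequalities, we obtain

$$(\phi(x)-\phi(x'))^Tv\le0.\tag{10}$$

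Each arc of the cycle contributes a positive term to the left side, unless it is a sales arc with $(x_a-x_a')(S_i-S_i')<0$. It suffices to find a cycle without such an arc.

If $S_i=S_i'$ for all $i$, any cycle will do. Otherwise, by symmetry, some market has $S_i>S'_i$. Take a simple cycle through its outgoing arc and traverse it from $o$. Let $i$ now be the first market met with $S_i>S_i'$. Let $j$ be the last earlier node that is either $o$ or a market with $S_j<S_j'$. Close the path from $j$ to $i$ by the arc from $i$ to $o$ and, if $j\ne o$, by the reversed arc from $o$ to $j$.

On this cycle, the sales arc at $i$ has $x_a>x_a'$. If $j$ is a market, its sales arc has $x_a<x_a'$. Every other market on the cycle has equal totals. All terms in (10) are therefore positive, a contradiction. □

Deriving connectedness from uniqueness in approximating problems is a familiar device in complementarity theory [6]. Here the parameters $\lambda$ let the approximations reach every equilibrium, whatever slopes the firms perceive, and this yields contractibility.

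**Theorem 4** The set $E$ of equilibria of the circulation model (8) is nonempty and contractible.

**Proof.** As $\varepsilon\downarrow0$, every accumulation point of points $\Psi_\varepsilon(\lambda,z)$, with arbitrarily varying $\lambda$ and $z$, belongs to $E$. This follows from the boundedness and upper semicontinuity of the $\partial\pi_i$. In particular, $E$ is nonempty.

Being polyhedral, $E$ admits a retraction $R$ from an open neighborhood $U$. Fix $\varepsilon$ so small that the whole image of $\Psi_\varepsilon$ lies in $U$, and let

$$W\equiv\{(\lambda,x):\ x\in E,\ \ \Psi_\varepsilon(\lambda,x)=x\}.$$

This set is compact and semialgebraic. It projects onto $E$, because $\lambda$ can be chosen to reproduce the slopes used at any equilibrium. The fibers of the projection are convex, since $\phi(x)$ is affine in $\lambda$ and the vectors $\phi$ satisfying (8) at a fixed $x$ form a convex set. By (V), the projection is a homotopy equivalence.

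On the other hand, the projection is the restriction to $W$ of $R\circ\Psi_\varepsilon$, whose domain is convex. It is therefore homotopic to a constant. Hence $E$ is contractible. □

**Corollary 2** For a connected simple graph, the following statements are equivalent.

(a) The graph is a tree.

(b) Every power market of Section 3 on the graph has a contractible equilibrium set.

(c) Every power market of Section 3 on the graph has a connected equilibrium set.

**Proof.** Theorem 4 shows that (a) implies (b), and (b) implies (c).

Suppose that the graph contains a cycle. Place the load and two firms at three of its buses. Choose susceptances so that each of the three paths of the cycle has series susceptance 1, and give every other line the susceptance $\varepsilon$. As $\varepsilon\downarrow0$, the angle differences stay bounded, by the monotonicity of effective resistance and the maximum principle. Thus the flows off the cycle tend to zero, and the flows on the three paths tend to those of the unit triangle.

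Impose a unit limit on the two cycle lines at the load bus, and use the remaining data of the example following Proposition 2. For small $\varepsilon$, this market has exactly three equilibria, so (c) fails. □
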